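# Laplace priors in sparse linear regression with unknown error variance: an all-or-nothing law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the guarantees of sparse Bayesian regression, uniform in the size of the signal, survive a prior on the error variance. One deterministic index decides the matter. Below one, the posterior contracts at the known-variance rate. Above one, both the variance and the prediction error per observation diverge. We evaluate the index for Laplace and heavier slabs and for variance priors with arbitrary tails. This answers a question of Fang and Ghosh. With an inverse gamma prior on the variance, Laplace slabs fail above a sharp signal threshold. With a gamma prior they succeed for all signals, provided its rate exceeds an explicit critical value. We also prove selection consistency and a Bernstein–von Mises theorem whenever $s\log p=o(n)$.

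## 1 Introduction

Castillo, Schmidt-Hieber and van der Vaart [4] proved contraction, selection and normal approximation theorems for spike and slab priors with Laplace slabs, taking the error variance as known. Their theorems put no upper bound on the regression coefficients. The empirical priors of [12] and the elliptical Laplace prior of [8] share this feature. Fang and Ghosh [7] carried the empirical priors over to unknown variance, using an inverse gamma prior, a fractional likelihood and a design of rank $o(n/\log p)$. They asked whether the Laplace priors of [4] admit a similar extension.

The results we know for data-independent priors with an unknown noise level all restrict the signal. For a Laplace slab of rate $\lambda$ and an $s$-sparse truth $\beta^\star$, the assumptions of [5, 11, 14] require essentially $\lambda\|\beta^\star\|_1\lesssim s\log p$. Signal bounds also appear for heavier tails, in [17] and recently in [19].

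We show that the answer depends on the right tail of the variance prior, and that there is no intermediate rate away from a critical boundary (Theorems 1 and 2). The main consequences are these.

* With a Laplace slab, the guarantees hold for all signals if the variance prior has an exponential moment beyond an explicit critical order. They fail if its exponential moments stop short of that order.
* With the inverse gamma prior they fail for every $\lambda$ allowed in [4]. The exact threshold for $\lambda\|\beta^\star\|_1$ exceeds $n$, far beyond the range covered earlier. Slabs with polynomial tails never fail.
* A proper prior with the ordinary likelihood attains the prediction rate $s\log p$ for every design and every signal size.

Several ingredients have a history. That tails decide a conflict between prior and data is classical in fixed dimension [1, 6]. Park and Casella [15] noticed that a Laplace prior independent of the variance can give a bimodal posterior, and [13, 18] discuss the bias in the variance caused by scaling the prior or penalty by $\sigma$. Our proofs use prior mass ratios in the manner of [9], a comparison of concave penalties due to Gribonval and Nielsen [10], and Maurey's sparsification [16].

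Section 2 sets up the priors and a basic lemma. Section 3 contains the concentration and selection results, and Section 4 the distributional approximations. The proofs are in Section 5, followed by remarks in Section 6.

## 2 The Model

Let
$$y=X\beta+\sigma z,\qquad z\sim N_n(0,I_n),$$
where $X$ is a nonzero $n\times p$ matrix of any rank. We write $v=\sigma^2$ and $S_\beta=\{j:\beta_j\ne0\}$. For vectors $\|\cdot\|$ is the Euclidean norm, and $\|X\|$ is the largest norm of a column of $X$.

### 2.1 The prior

Except in Theorem 4, $\beta$ and $v$ are independent with laws $\Pi$ and $G$. The law $G$ is fixed and has a continuous positive density on $(0,\infty)$. Put
$$\kappa=\sup\Big\{k\ge0:\int e^{kv}\,G(dv)<\infty\Big\}.$$
Thus $\kappa=0$ for an inverse gamma prior on $v$, and for a half-Cauchy or exponential prior on $\sigma$. For a gamma prior on $v$, $\kappa$ is the rate parameter.

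The *spike and slab prior* is built in three steps.

(i) Draw a size $k\in\{0,\dots,p\}$ from $\pi_p$, where $A_1p^{-A_3}\le \pi_p(k)/\pi_p(k-1)\le A_2p^{-A_4}$ for positive constants $A_i$.

(ii) Draw $S$ uniformly among sets of size $k$. Its probability is denoted by $\pi(S)$.

(iii) Set $\beta_{S^c}=0$ and draw the other coordinates independently from the density $\lambda g(\lambda t)$, where $\|X\|/p\le\lambda\le4\|X\|\sqrt{\log p}$.

We assume that $g(t)e^{h(|t|)}$ is bounded away from $0$ and $\infty$. Here $h$ is continuous, concave and nondecreasing, $h(0)=0$, and
$$\tau=\lim_{t\to\infty}h(t)/\log t\in(4/3,\infty].$$
The Laplace slab $g(t)=e^{-|t|}/2$, with $h(t)=t$, gives the prior of [4]. Other examples are $h(t)=t^q$ with $0<q<1$, and Student slabs with more than $1/3$ degrees of freedom. We write $H(\beta)=\sum_jh(\lambda|\beta_j|)$, which is a subadditive function.

The *elliptical Laplace prior*, a version of the prior of [8], is
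$$\Pi(d\beta)=Z^{-1}\sum_S p^{-2|S|}\det(X_S^TX_S)^{1/2}e^{-\lambda\|X\beta\|}\,d\beta_S\,\delta_0(d\beta_{S^c}).$$
Here $\lambda>0$ is fixed, $Z$ is the normalizing constant, and the sum is over linearly independent sets of columns, including the empty set.

### 2.2 The posterior distribution

Let $x_\beta=\|y-X\beta\|^2$ and, for $x>0$,
$$m_n(x)=\int v^{-n/2}e^{-x/(2v)}G(dv),\qquad G_{n,x}(dv)=\frac{v^{-n/2}e^{-x/(2v)}G(dv)}{m_n(x)}.$$
The posterior is
$$\Pi^n(d\beta,dv)\propto m_n(x_\beta)\,\Pi(d\beta)\,G_{n,x_\beta}(dv).$$
The function $F_n=-\log m_n$ is strictly increasing, unbounded and concave. Define
$$\Lambda_n(r)=F_n(n+r^2)-F_n(n),\qquad \rho_n=\inf_{r\ge\sqrt n}\Lambda_n(r)/r .$$
One can read $\Lambda_n(r)$ as the log likelihood lost by treating a signal of length $r$ as noise. Concavity gives
$$\Lambda_n(tr)\ge t^2\Lambda_n(r)\quad(0\le t\le1),\qquad \Lambda_n(tr)\le t^2\Lambda_n(r)\quad(t\ge1).\tag{1}$$

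### 2.3 Bounds for the integrated likelihood

**Lemma 1.** Let $J\subset(0,\infty)$ be compact. There are $c,C>0$ such that the following hold for large $n$.

(i) If $x/n\in J$, then $m_n(x)\ge cn^{-1/2}\max_v v^{-n/2}e^{-x/(2v)}$.

(ii) If $x/n\in J$, then $\int|x/(nv)-1|\,G_{n,x}(dv)\le Cn^{-1/2}$ and $|2xF_n'(x)/n-1|\le Cn^{-1/2}$.

(iii) For all $r\ge\sqrt n$, $\Lambda_n(r)\ge\frac n3\log(1+r^2/n)$.

(iv) $\rho_n\le\sqrt{2\kappa}$, and $\rho_n\to\sqrt{2\kappa}$.

*Proof.* Put $v=(x/n)e^t$ and $\chi(t)=t+e^{-t}-1\ge0$. Then
$$v^{-n/2}e^{-x/(2v)}=(ex/n)^{-n/2}e^{-n\chi(t)/2}.$$
On $[-1,1]$ we have $\chi(t)\asymp t^2$, and the prior density of $t$ is bounded above and below, uniformly in $x/n\in J$. Outside this interval $\chi(t)\ge|t|/3$. Hence the prior mean of $e^{-n\chi/2}$ is at least $cn^{-1/2}$, and that of $|e^{-t}-1|e^{-n\chi/2}$ is at most $C/n$. Since $F_n'(x)=\int(2v)^{-1}G_{n,x}(dv)$, this proves (i) and (ii).

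Part (iii) follows from $m_n(x)\le(ex/n)^{-n/2}$, valid for all $x$, and $m_n(n)\ge cn^{-1/2}e^{-n/2}$.

For (iv), let $0<k<\kappa$. The inequalities $v^{-n/2}e^{-n/(2v)}\le e^{-n/2}$ and $r^2/(2v)+kv\ge\sqrt{2k}\,r$ give
$$m_n(n+r^2)\le e^{-n/2-\sqrt{2k}\,r}\int e^{kv}G(dv).$$
So $\Lambda_n(r)\ge\sqrt{2k}\,r-O(\log n)$ and $\liminf\rho_n\ge\sqrt{2k}$. Conversely, fix $n$ with $\rho_n>0$. For large $w$ and $r=\rho_nw$,
$$G([w,w+1])\,(w+1)^{-n/2}e^{-n/2-r^2/(2w)}\le m_n(n+r^2)\le m_n(n)e^{-\rho_nr}.$$
Thus $G([w,w+1])$ is at most a polynomial in $w$ times $e^{-\rho_n^2w/2}$, and $\kappa\ge\rho_n^2/2$. ∎

### 2.4 Notations

The true parameters are $\beta^\star$ and $\sigma_0$, and $S^\star=S_{\beta^\star}$. Expectation under them is denoted by $E$. They may depend on $n$, as may $X$, $p$, $\Pi$ and the sparsity bound $s\ge1$. Set
$$\epsilon_n=s\log p,\qquad r_\beta=\|X(\beta-\beta^\star)\|,\qquad V(r)=\Pi(r_\beta\le r).$$
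The posterior of $\beta$ when $\sigma_0$ is known is $\Pi_0^n$. The projection onto the span of $X_S$ is $P_S$. Constants $c,C>0$ do not depend on $n$ or $\beta^\star$ and may change between occurrences.

## 3 Posterior concentration rates

We use the following regularity conditions.

(A1) $0<d_1\le\sigma_0^2\le d_2<\infty$, for constants that the prior need not know.

(A2) $n\le p$, $|S^\star|\le s$ and $s\log p=o(n)$.

(A3) For a constant $\phi\in(0,1]$, we have $\sqrt s\,\|Xb\|\ge\phi\|X\|\,\|b_T\|_1$ whenever $|T|=s$ and $\|b_{T^c}\|_1\le7\|b_T\|_1$.

Condition (A3) is the compatibility condition of [4], imposed on all sets of size $s$. It is needed only for spike and slab priors. Our first theorem applies to any prior with the following property.

(P) For some constants $a,K>0$ and all large $n$,
$$\int p^{a|S_\beta|}e^{-Kr_\beta\sqrt{\epsilon_n}}\,\Pi(d\beta)\le e^{K\epsilon_n}V_0,\qquad V_0:=\Pi(|S_\beta|\le s,\ r_\beta^2\le\epsilon_n).$$

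The deciding index compares the prior mass gained by moving away from the truth with the likelihood lost:
$$Q_n(\beta^\star)=\sup_{r\ge\sqrt n}\frac{\log V(r)-\log V(\sqrt n)}{\Lambda_n(r)} .$$
It involves neither the data nor $\sigma_0$.

**Theorem 1.** Assume (A1), (A2) and (P). There is $M\ge1$, depending only on $a,K,d_1,d_2$ and $G$, such that
$$\mathcal A_n=\{\beta:|S_\beta|\le Ms,\ \|X(\beta-\beta^\star)\|^2\le Ms\log p\}$$
satisfies $E\,\Pi_0^n(\mathcal A_n)\to1$, and the following hold.

(i) If $\limsup Q_n(\beta^\star)<1$, then $E\,\Pi^n(\beta\in\mathcal A_n)\to1$. Moreover, for every $M_n\to\infty$,
$$E\,\Pi^n\big(|\sigma^2-\sigma_0^2|\le M_n(n^{-1/2}+\epsilon_n/n)\big)\to1 .$$

(ii) If $\liminf Q_n(\beta^\star)>1$, then for every fixed $u>0$,
$$E\,\Pi^n\big(\|X(\beta-\beta^\star)\|^2>un,\ \sigma^2>u\big)\to1 .$$

The known-variance posterior contracts in both cases, so the failure in (ii) is due entirely to the prior on $\sigma$.

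Call the posterior *successful* on a class of signals if the conclusions of (i) hold along every sequence from the class, that is, uniformly. Say that it *breaks down* if the conclusion of (ii) holds along some sequence. For $0<B\le\infty$, possibly depending on $n$, let
$$\Theta(s,B)=\{\beta:|S_\beta|\le s,\ \|\beta\|_1\le B\}.$$
For a spike and slab prior define
$$\Delta(r)=\sup\{H(\beta)-H(\beta+b):\beta\in\Theta(s,B),\ \|Xb\|\le r\},\qquad q_n=\sup_{r\ge\sqrt n}\frac{\Delta(r)}{\Lambda_n(r)} .$$
The numerator does not involve the variance prior. The denominator involves neither the slab nor the design.

**Theorem 2.** Assume (A1)–(A3). Every spike and slab prior satisfies (P), uniformly over $\Theta(s,\infty)$. For every $\eta\in(0,1)$ and all large $n$,
$$(1-\eta)q_n-\eta\le\sup_{\beta^\star\in\Theta(s,B)}Q_n(\beta^\star)\le(1+\eta)q_n+\eta .$$
Hence the posterior is successful on $\Theta(s,B)$ if $\limsup q_n<1$, and breaks down if $\liminf q_n>1$. If $\tau<\infty$, then $q_n\to0$ for every $G$ and $B$.

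For the Laplace slab and $B=\infty$, the design enters through the single number
$$\Gamma=\sup\{\|b_T\|_1-\|b_{T^c}\|_1:\ |T|=s,\ \|Xb\|\le1\}.$$
It lies between $\sqrt s/\|X\|$ and $\sqrt s/(\phi\|X\|)$. A constant of the same kind governs the large-signal bias of the Lasso [2]. The next corollary answers the question of [7].

**Corollary 1.** Assume (A1)–(A3) and take the Laplace slab. On $\Theta(s,\infty)$ we have $q_n=\lambda\Gamma/\rho_n$. In particular:

(i) If $\kappa=0$, the posterior breaks down, even when $s=1$.

(ii) If $\limsup\lambda^2\Gamma^2<2\kappa$, the posterior is successful.

(iii) If $\liminf\lambda^2\Gamma^2>2\kappa$, the posterior breaks down.

We next treat variance priors with polynomial tails, which include the inverse gamma.

**Corollary 2.** Assume (A1)–(A3), and let the density of $G$ be at least $cv^{-A}$ on $[1,\infty)$ for some $c,A>0$.

(i) On $\Theta(s,\infty)$ the spike and slab posterior is successful if $\tau<\infty$, and breaks down if $\tau=\infty$.

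(ii) For the Laplace slab put
$$B_n=\frac n{2\lambda}\log\frac{n\|X\|^2}{s\lambda^2}.$$
For fixed $\theta>0$, the posterior is successful on $\Theta(s,\theta B_n)$ if $\theta<1$, and breaks down if $\theta>1$.

**Remark 1.** Breakdown does not require large coefficients. In the setting of Corollary 2(ii), take $\|X\|^2=n$, $\lambda=\sqrt{n\log p}$ and $s\ge\sqrt{n\log n}$. The proof shows that it then occurs at a signal whose nonzero entries are $\pm1$.

For the elliptical prior the design plays no role at all.

**Theorem 3.** Assume only (A1) and (A2), and take the elliptical Laplace prior. On $\Theta(s,\infty)$ the posterior is successful if $\lambda^2<2\kappa$, and breaks down if $\lambda^2>2\kappa$.

This gives dimension and prediction bounds like those of [7], at rate $s\log p$, without a rank condition, a data-dependent prior or a fractional likelihood.

One may instead scale the slab by $\sigma$, as in [15]. Then no choice of $G$ prevents the variance from diverging.

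**Theorem 4.** Assume (A1)–(A3). Given $\sigma$, let $\beta/\sigma$ follow the spike and slab prior with Laplace slab. If $\lambda\|\beta^\star\|_1/n\to\infty$, then for every fixed $u$ the posterior probability of $\{\sigma>u\}$ tends to one in mean.

Finally we turn to selection. With $M$ as in Theorem 1, we add one condition.

(A4) The function $\log g$ is Lipschitz, $\lambda s\sqrt{\log p}/\|X\|\to0$, and for a constant $\phi_1>0$ we have $\|Xb\|\ge\phi_1\|X\|\,\|b\|$ whenever $|S_b|\le(M+1)s$.

**Theorem 5.** Take a spike and slab prior, and assume (A1)–(A4) and $\limsup Q_n(\beta^\star)<1$. There is a constant $M'$ such that
$$\min_{j\in S^\star}|\beta_j^\star|\ge M'\sqrt{\log p}/\|X\|$$
implies $E\,\Pi^n(S_\beta=S^\star)\to1$.

**Remark 2.** Under (A3) and (A4), $\lambda\Gamma\to0$. The condition on $Q_n$ therefore holds for all signals when a Laplace slab is paired with any gamma prior on $\sigma^2$. It also holds when a Cauchy slab is paired with any $G$.

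## 4 Bernstein–von Mises Theorem

Let $\Pi_\beta^n$ be the marginal posterior of $\beta$, let $\hat\beta_{S^\star}$ be the least squares estimator on $S^\star$, and let $d_{TV}$ be total variation distance.

**Theorem 6.** Under the conditions of Theorem 5, including the lower bound on the coefficients,
$$E\,d_{TV}\Big(\Pi_\beta^n,\ N\big(\hat\beta_{S^\star},\sigma_0^2(X_{S^\star}^TX_{S^\star})^{-1}\big)\otimes\delta_0\Big)\to0 .$$

The limiting covariance is the sampling covariance of $\hat\beta_{S^\star}$. Hence posterior quantiles of $w^T\beta$, for any $w$ with $w_{S^\star}\ne0$, have asymptotically exact coverage. The corresponding theorem of [7] assumes $|S^\star|=o(\sqrt n/\log n)$, whereas (A2) suffices here.

In a smaller range of $s$, no lower bound on the coefficients is needed.

**Theorem 7.** In the setting of Theorem 1(i), suppose that $s\log p=o(\sqrt n)$. Then $E\,d_{TV}(\Pi_\beta^n,\Pi_0^n)\to0$.

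In this range every limit statement about probabilities under the known-variance posterior carries over. This includes the sup-norm bounds and the normal mixture approximation of [4], under their own assumptions.

## 5 Proofs

**Proof of Theorem 1.** Put
$$x_0=\sigma_0^2\|z\|^2,\qquad k_\beta=(|S_\beta|+s)\log p,\qquad L(\beta)=\frac{m_n(x_\beta)}{m_n(x_0)},\qquad D_n=\int L\,d\Pi .$$
Let $\mathcal E$ be the event that $n/2\le\|z\|^2\le2n$ and $\|P_{S\cup S^\star}z\|^2\le8(|S|+s)\log p$ for all $S$. The bound
$$P(\chi_k^2>x)\le2^{k/2}e^{-x/4}\tag{2}$$
and a union bound give $P(\mathcal E)\to1$. All statements about the data below are made on $\mathcal E$.

We record four facts. First, the Cauchy–Schwarz inequality gives
$$|x_\beta-x_0-r_\beta^2|\le2\sigma_0r_\beta\sqrt{8k_\beta}\le r_\beta^2/2+16d_2k_\beta .\tag{3}$$
Second, (3) and Lemma 1(ii) give
$$D_n\ge e^{-C\epsilon_n}V_0,\qquad |F_n(x_0)-F_n(n)|\le Cn .\tag{4}$$
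Third, by Lemma 1(i) the true density of $y$ is at most $C\sqrt n\,(2\pi)^{-n/2}m_n(x_0)$ on $\mathcal E$. Since $(2\pi)^{-n/2}m_n(x_\beta)$ is a probability density in $y$,
$$E[1_{\mathcal E}L(\beta)]\le C\sqrt n\quad\text{for every }\beta .\tag{5}$$
Fourth, (P) and $\epsilon_n=o(n)$ give
$$V_0\le V(\sqrt n),\qquad V(r)\le V_0\exp\{K\epsilon_n+Kr\sqrt{\epsilon_n}\}.\tag{6}$$

*Step 1: the region $r_\beta\le u\sqrt n$, for fixed $u$.* Let $\tilde\Pi$ be the probability measure proportional to $p^{a|S_\beta|}e^{-Kr_\beta\sqrt{\epsilon_n}}\Pi(d\beta)$. By (P) and (4), every measurable $\mathcal B\subset\mathbb R^p$ satisfies
$$E[1_{\mathcal E}\Pi^n(\beta\in\mathcal B)]\le e^{C\epsilon_n}\int_{\mathcal B}E[1_{\mathcal E}L(\beta)]\,e^{Kr_\beta\sqrt{\epsilon_n}-ak_\beta}\,\tilde\Pi(d\beta).\tag{7}$$
If $r_\beta^2\ge64d_2k_\beta$, then $x_\beta\ge x_0+r_\beta^2/4$ by (3). Lemma 1(ii) and the monotonicity of $F_n$ then give $L(\beta)\le e^{-c\min(r_\beta^2,n)}$. If $r_\beta^2<64d_2k_\beta$, we use (5) and $e^{-ak_\beta/2}\le e^{-cr_\beta^2}$. In both cases
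$$E[1_{\mathcal E}L(\beta)]\,e^{-ak_\beta}\le C\sqrt n\,\exp\{-c\min(r_\beta^2,n)-ak_\beta/2\}.$$
For $r_\beta\le u\sqrt n$ and large $n$,
$$Kr_\beta\sqrt{\epsilon_n}\le(c/2)\min(r_\beta^2,n)+C\epsilon_n,$$
with $C$ independent of $u$. Also $\sqrt n\le e^{\epsilon_n}$, and $r_\beta^2+k_\beta>M\epsilon_n$ outside $\mathcal A_n$. So for $\mathcal B=\{r_\beta\le u\sqrt n\}\setminus\mathcal A_n$, the right side of (7) is eventually at most $e^{(C-cM)\epsilon_n}$. We fix $M$ so that this tends to zero.

For $\Pi_0^n$, replace $L$ by $L_0=\exp\{-(x_\beta-x_0)/(2\sigma_0^2)\}$. Then $EL_0=1$, and $L_0\le e^{-cr_\beta^2}$ in the first case above. The same argument works with $r_\beta^2$ in place of $\min(r_\beta^2,n)$ and with no restriction on $r_\beta$. Hence $E\,\Pi_0^n(\mathcal A_n)\to1$.

*Step 2: proof of (i).* Choose $\delta>0$ with $Q_n(\beta^\star)\le1-3\delta$ eventually. If $u$ is large and $r_\beta\ge u\sqrt n$, then
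$$x_\beta\ge(r_\beta-\sqrt{x_0})^2\ge n+(1-\delta)r_\beta^2 .$$
By (1) and (4), $L(\beta)\le\exp\{Cn-(1-\delta)\Lambda_n(r_\beta)\}$.

Put $t_0=\Lambda_n(u\sqrt n)$. For $i=0,1,\dots$, the definition of $Q_n$ bounds the prior mass of the shell $t_0+i\le\Lambda_n(r_\beta)<t_0+i+1$ by $V(\sqrt n)e^{(1-3\delta)(t_0+i+1)}$. Summing over the shells,
$$\int_{r_\beta\ge u\sqrt n}L\,d\Pi\le C_\delta V(\sqrt n)\,e^{Cn-2\delta t_0}.$$
Now $V(\sqrt n)\le e^{o(n)}D_n$ by (4) and (6), and $t_0\ge\frac n3\log(1+u^2)$. For a large fixed $u$, the last display is therefore at most $e^{-n}D_n$. Together with Step 1, this gives $E\,\Pi^n(\beta\in\mathcal A_n)\to1$.

On $\mathcal A_n$, (3) gives $|x_\beta-x_0|\le C\epsilon_n$. Since $x_0/n-\sigma_0^2=O_P(n^{-1/2})$, the claim about $\sigma^2$ follows from Lemma 1(ii) and Markov's inequality.

*Step 3: proof of (ii).* There are $\delta>0$ and radii $r\ge\sqrt n$, depending on $n$, such that eventually
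$$V(r)\ge V(\sqrt n)e^{(1+3\delta)\Lambda_n(r)}.$$
By (6) and Lemma 1(iii), $K\epsilon_n+Kr\sqrt{\epsilon_n}\ge cn$. Hence $r/\sqrt n\to\infty$ and $\Lambda_n(r)/n\to\infty$.

For $r_\beta\le r$ we then have $x_\beta\le n+(1+\delta)r^2$. So (1) and (4) give, for large $n$,
$$D_n\ge V(r)e^{-(1+\delta)\Lambda_n(r)-Cn}\ge V_0e^{n}.$$
For fixed $u$, (5) and (6) give
$$E\Big[1_{\mathcal E}\int_{r_\beta\le u\sqrt n}L\,d\Pi\Big]\le C\sqrt n\,V(u\sqrt n)\le V_0e^{o(n)}.$$
Thus $r_\beta^2/n$, and with it $x_\beta/n$, diverges under the posterior. The family $G_{n,x}$ has monotone likelihood ratio in $x$. So for $x\ge2un$ we get $G_{n,x}(v\le u)\le G_{n,2un}(v\le u)$, which tends to zero by Lemma 1(ii). ∎

The proof of Theorem 2 needs two lemmas. Put
$$W(r)=s\,h\Big(\lambda\min\Big\{\frac Bs,\frac r{\sqrt s\,\|X\|}\Big\}\Big).$$

**Lemma 2.** Assume (A3). Then $W\le\Delta$, and for all $\beta\in\Theta(s,B)$ and $b\in\mathbb R^p$,
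$$H(\beta)-H(\beta+b)\le\frac2\phi W(\|Xb\|)-\frac34H(b).\tag{8}$$
If the left side is nonnegative, then $\|b\|_1\le2\sqrt s\,\|Xb\|/(\phi\|X\|)$.

*Proof.* Averaging over random signs gives a vector $\xi$ with $s$ entries equal to $\pm1$, the others zero, and $\|X\xi\|^2\le s\|X\|^2$. Taking $\beta=-b=t\xi$ with $t=\min\{B/s,\ r/(\sqrt s\|X\|)\}$ shows that $W(r)\le\Delta(r)$.

For the rest assume $b\ne0$. Let $T$ index the $s$ largest of the $|b_j|$, and put $\bar b=\|b_T\|_1/s$. Jensen's inequality gives $H(b_T)\le s\,h(\lambda\bar b)$. Since $h(t)/t$ is nonincreasing and $|b_j|\le\bar b$ off $T$, we also have $H(b_{T^c})\ge h(\lambda\bar b)\|b_{T^c}\|_1/\bar b$. Therefore
$$H(b_{T^c})/H(b_T)\ge\|b_{T^c}\|_1/\|b_T\|_1 .\tag{9}$$
By subadditivity and the choice of $T$,
$$H(\beta)-H(\beta+b)\le H(b_T)-H(b_{T^c})=\tfrac14\{7H(b_T)-H(b_{T^c})\}-\tfrac34H(b).\tag{10}$$
If $\|b_{T^c}\|_1>7\|b_T\|_1$, the expression in braces is negative by (9). Otherwise (A3) gives $\bar b\le\|Xb\|/(\phi\sqrt s\|X\|)$. As $h(t/\phi)\le h(t)/\phi$, this proves (8) for $B=\infty$. For finite $B$ use in addition
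$$H(\beta)-H(\beta+b)\le2H(\beta)-H(b)\le2s\,h(\lambda B/s)-H(b).$$
Finally, if the left side of (10) is nonnegative, then $\|b_{T^c}\|_1\le\|b_T\|_1$ by (9), and (A3) gives the last claim. ∎

**Lemma 3.** For a spike and slab prior and large $n$, the following hold.

(i) If $|S_{\beta'}|\le k$ and $k\ge1$, then
$$\Pi\big(S_\beta=S_{\beta'},\ \|X(\beta-\beta')\|\le1\big)\ge p^{-Ck}e^{-H(\beta')}.$$

(ii) Fix $\gamma>0$ with $\int e^{-\gamma h(|t|)}dt<\infty$. If a function $\Omega$ satisfies $H(\beta^\star)-H(\beta^\star+b)\le\Omega(\|Xb\|)-\gamma H(b)$ for all $b$, then
$$\int p^{A_4|S_\beta|/2}e^{-\Omega(r_\beta)}\,\Pi(d\beta)\le2e^{-H(\beta^\star)}.$$

*Proof.* (i) Eventually $\pi_p(0)\ge1/2$, so $\pi(S_{\beta'})\ge p^{-Ck}$. Restrict each active coordinate to $|\beta_j-\beta_j'|\le w$, where $w=1/(p\|X\|)$. Then $\|X(\beta-\beta')\|\le1$. Since $p^{-2}\le\lambda w\le1$, each restriction has slab probability at least $cp^{-2}e^{-h(\lambda|\beta_j'|)}$.

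(ii) On the model $S$, the slab density multiplied by $e^{-\Omega(r_\beta)}$ is at most
$$e^{-H(\beta^\star)}\prod_{j\in S}C\lambda e^{-\gamma h(\lambda|\beta_j-\beta_j^\star|)}.$$
This integrates to at most $C_\gamma^{|S|}e^{-H(\beta^\star)}$. It remains to note that $\sum_k(A_2C_\gamma p^{-A_4/2})^k\le2$ for large $p$. ∎

**Proof of Theorem 2.** Concavity gives $h(t)\le h(1)(1+t)$, so $W(r)\le h(1)(s+4r\sqrt{\epsilon_n})$. Apply Lemma 3(i) with $\beta'=\beta^\star$. Apply Lemma 3(ii) with $\Omega=2W/\phi$ and $\gamma=3/4$, which is allowed by (8) and $\tau>4/3$. Together these give (P). They also give, uniformly in $\beta^\star$,
$$\log V(\sqrt n)=-H(\beta^\star)+o(n).\tag{11}$$
Since $\Lambda_n(r)\ge cn$ for $r\ge\sqrt n$, terms of order $o(n)$ change $Q_n$ by $o(1)$.

*The case $\tau<\infty$.* Here $h(t)\le C\log(2+t)$, so
$$W(r)\le C\epsilon_n+Cs\log(1+r^2/n).$$
By Lemma 1(iii), $\sup_{r\ge\sqrt n}W(r)/\Lambda_n(r)\to0$. We have $\Delta\le2W/\phi$ and $\log V(r)\le-H(\beta^\star)+2W(r)/\phi+\log2$. Hence both $q_n$ and $\sup Q_n$ tend to zero.

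*The upper bound when $\tau=\infty$.* Average (8), with weight $\eta$, and the bound $H(\beta^\star)-H(\beta^\star+b)\le\Delta(\|Xb\|)$, with weight $1-\eta$. Since $W\le\Delta$, Lemma 3(ii) applies with $\Omega=(1+2\eta/\phi)\Delta$ and $\gamma=3\eta/4$. Thus
$$\log V(r)\le-H(\beta^\star)+(1+2\eta/\phi)\Delta(r)+\log2 .$$
With (11), this gives the upper bound, because $\eta$ is arbitrary.

*The lower bound.* Fix a small $\eta>0$ and let $r\ge\sqrt n$. Choose $\beta^\star\in\Theta(s,B)$ and $b$ such that $\|Xb\|\le r$ and $H(\beta^\star)-H(\beta^\star+b)\ge(1-\eta)\Delta(r)$. By Lemma 2,
$$\|b\|_1\le\frac{2\sqrt s\,r}{\phi\|X\|},\qquad H(b)\le\frac8{3\phi}\Delta(r).$$
We replace $b$ by a sparse vector $\tilde b$. Put $k=4s/(\phi^2\eta^3)$, $t=\|b\|_1/k$ and $O=(S^\star)^c$. Independently for each $j\in O$ with $|b_j|<t$, let $\tilde b_j=t\operatorname{sign}(b_j)$ with probability $|b_j|/t$, and $\tilde b_j=0$ otherwise. Leave the other coordinates unchanged. Under this randomization:

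* the mean of $\|X(\tilde b-b)\|^2$ is at most $\|X\|^2t\|b\|_1\le\eta^3r^2$;
* the mean number of nonzero entries of $\tilde b_O$ is at most $k$;
* the mean of $H(\tilde b_O)$ is at most $H(b_O)$, by concavity.

With probability at least $1-2\eta$, both $\|X(\tilde b-b)\|\le\eta r$ and $|S_{\tilde b}\cap O|\le k/\eta$. Some outcome in this event has $H(\tilde b_O)\le H(b_O)/(1-2\eta)$. For that outcome
$$H(\beta^\star)-H(\beta^\star+\tilde b)\ge(1-C\eta)\Delta(r).$$
Lemma 3(i) with $\beta'=\beta^\star+\tilde b$ now yields, for large $n$,
$$\log V\big((1+2\eta)r\big)\ge-H(\beta^\star)+(1-C\eta)\Delta(r)-C_\eta\epsilon_n .$$
By (11) and (1),
$$Q_n(\beta^\star)\ge\frac{1-C\eta}{(1+2\eta)^2}\,\frac{\Delta(r)}{\Lambda_n(r)}-o(1),$$
uniformly in $r$. Taking the supremum over $r$ gives the lower bound. The remaining assertions follow from Theorem 1. ∎

**Proof of Corollary 1.** By (10), $\Delta(r)\le\lambda\Gamma r$. The choice $\beta=-b_T$ gives the reverse inequality. Hence $q_n=\lambda\Gamma/\rho_n$, and Lemma 1(iv) and Theorem 2 finish the proof. The bounds on $\Gamma$ stated in Section 3 follow from the vector $\xi$ of Lemma 2 and from (A3). ∎

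**Proof of Corollary 2.** Let $x\ge n$. Integrating only over $x/n\le v\le(1+1/n)x/n$ gives
$$cn^{-1}(x/n)^{1-A}(ex/n)^{-n/2}\le m_n(x)\le(ex/n)^{-n/2}.$$
Hence, uniformly in $u\ge1$,
$$\Lambda_n(u\sqrt n)=(1+o(1))\tfrac n2\log(1+u^2).\tag{12}$$

(i) Suppose $\tau=\infty$ and $B=\infty$. For each large $n$ we have $W(r)/\Lambda_n(r)\to\infty$ as $r\to\infty$, so $q_n=\infty$. The case $\tau<\infty$ is part of Theorem 2.

(ii) Put $T_n=n\|X\|^2/(s\lambda^2)$, so that $T_n\ge n/(16\epsilon_n)\to\infty$. For $B=\theta B_n$ we have $W(r)\le\Delta(r)\le\lambda\min(B,\Gamma r)$. Therefore
$$\min\Big\{\theta\log T_n,\frac{2u}{\sqrt{T_n}}\Big\}\le\frac2n\Delta(u\sqrt n)\le\min\Big\{\theta\log T_n,\frac{2u}{\phi\sqrt{T_n}}\Big\}.$$
Divide by $\log(1+u^2)$. The upper bound becomes at most $\theta$ for $u\ge\sqrt{T_n}$, and tends to zero uniformly on $1\le u\le\sqrt{T_n}$. The lower bound tends to $\theta$ at $u=\theta\sqrt{T_n}\log T_n$. By (12), $q_n\to\theta$.

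For Remark 1 take $\beta^\star=\xi$. Then $V(\sqrt{ns})\ge\Pi(\{0\})\ge1/2$ and $H(\xi)=\lambda s\ge n\log n$. By (11) and (12), $\liminf Q_n(\xi)\ge2$. ∎

**Proof of Theorem 3.** Put $w=Z^{-1}e^{-\lambda\|X\beta^\star\|}$. On the model $S$, the determinant factor turns $d\beta_S$ into Lebesgue measure on the span of $X_S$. For fixed $\eta>0$ we have $\int_{\mathbb R^k}e^{-\eta\|t\|}dt\le(2\sqrt k/\eta)^k$, and $k\le p$. The triangle inequality thus gives, for large $n$,
$$\int p^{|S_\beta|/4}e^{-(\lambda+\eta)r_\beta}\,\Pi(d\beta)\le w\sum_{k\ge0}\big(2p^{-1/4}/\eta\big)^k\le2w .\tag{13}$$
Choose linearly independent columns in $S^\star$ whose span contains $X\beta^\star$. Integrating over a unit cube centred at $X\beta^\star$ in that span gives $V_0\ge wp^{-2s}e^{-\lambda\sqrt s}$. With (13), this proves (P) and
$$\log V(r)-\log V(\sqrt n)\le(\lambda+\eta)r+C\epsilon_n .$$
So $\sup Q_n\le(\lambda+\eta)/\rho_n+o(1)$.

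Conversely, given $r\ge\sqrt n$, take $\beta^\star$ with one nonzero entry and $\|X\beta^\star\|=r$. Then $V(r)\ge\Pi(\{0\})=we^{\lambda r}$, while (13) gives $V(\sqrt n)\le2we^{(\lambda+1)\sqrt n}$. So $\sup Q_n\ge\lambda/\rho_n-o(1)$. Now apply Lemma 1(iv) and Theorem 1. ∎

**Proof of Theorem 4.** Write $\Pi_\sigma$ for the prior of $\beta$ given $\sigma$, and put
$$H^\star=\lambda\|\beta^\star\|_1,\qquad \ell(\sigma)=\int\sigma^{-n}e^{-x_\beta/(2\sigma^2)}\,\Pi_\sigma(d\beta).$$
We work on the event $\|z\|^2\le2n$. For the Laplace slab $W(r)\le4r\sqrt{\epsilon_n}$. So (8) and Lemma 3(ii), applied at $\beta^\star/\sigma$ with $B=\infty$, give for all $\sigma$
$$\int e^{-Cr_\beta\sqrt{\epsilon_n}/\sigma}\,\Pi_\sigma(d\beta)\le2e^{-H^\star/\sigma}.$$
Since $r_\beta\le\sqrt{x_\beta}+\sqrt{x_0}$ and $\epsilon_n=o(n)$, for large $n$ we have
$$-\frac{x_\beta}{2\sigma^2}+\frac{Cr_\beta\sqrt{\epsilon_n}}\sigma\le n+\frac n\sigma .$$
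Also $\sigma^{-n}\le e^{n/\sigma}$. Hence $\ell(\sigma)\le2e^{n-(H^\star-2n)/u}$ for all $\sigma\le u$.

For $2u\le\sigma\le3u$, Lemma 3(i) at $\beta^\star/\sigma$ gives $\ell(\sigma)\ge e^{-C_un-H^\star/(2u)}$. This interval has positive prior probability and $H^\star/n\to\infty$. So the posterior probability of $\{\sigma\le u\}$ tends to zero. ∎

**Proof of Theorems 5 and 6.** Put $\eta=\min(1/2,A_4/64)$ and $I=\{v:|\sigma_0^2/v-1|\le\eta\}$. By Theorems 1 and 2, the posterior concentrates on $\mathcal A_n\times I$. Let $\mu$ be the probability measure on $\{|S|\le Ms,\ v\in I\}$ proportional to
$$\pi(S)\{\lambda g(0)\}^{|S|}v^{-n/2}e^{-x_\beta/(2v)}\,d\beta_S\,G(dv).$$
On this set, the posterior density relative to $\mu$ is proportional to $\prod_{j=1}^p g(\lambda\beta_j)$. By (A4), $\lambda\|\beta-\beta^\star\|_1\to0$ uniformly on $\mathcal A_n$, so the product is constant there up to a factor $1+o(1)$. It therefore suffices to prove both theorems for $\mu$, and to check that $\mu(\beta\in\mathcal A_n)\to1$ in probability.

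Given $v$, the mass of the model $S$ under $\mu$ is proportional to
$$w_S(v)=\pi(S)\{\lambda g(0)\sqrt{2\pi v}\}^{|S|}\det(X_S^TX_S)^{-1/2}e^{\|P_Sy\|^2/(2v)}.$$
Let $U=S\cup S^\star$, $j=|S\setminus S^\star|$ and $l=|S^\star\setminus S|$. Pass from $S^\star$ to $U$ by $j$ additions, and from $U$ to $S$ by $l$ deletions.

By (A4), adding a column within $U$ multiplies the square root of the determinant by a number in $[\phi_1\|X\|,\|X\|]$. So each addition multiplies the factor in front of the exponential by at most
$$Cp^{-1-A_4}s\lambda/\|X\|\le Cp^{-1-A_4}.$$
Each deletion multiplies it by at most $p^C$, because $\|X\|/\lambda\le p$.

For the exponential, put $Z_1=\|(P_U-P_{S^\star})z\|^2\sim\chi_j^2$ and $Z_2=\|(P_U-P_S)z\|^2\sim\chi_l^2$. Then
$$\begin{aligned}\|P_Sy\|^2-\|P_{S^\star}y\|^2&=\sigma_0^2Z_1-\|(P_U-P_S)y\|^2\\ &\le\sigma_0^2Z_1-\eta\|(P_U-P_S)y\|^2\\ &\le\sigma_0^2Z_1+\eta\sigma_0^2Z_2-\tfrac\eta2\|(I_n-P_S)X\beta^\star\|^2 .\end{aligned}$$
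By (A4), $\|(I_n-P_S)X\beta^\star\|^2\ge\phi_1^2M'^2\,l\log p$.

At most $p^k$ models have $j+l=k$. By (2), with probability tending to one, $Z_1$ and $Z_2$ are at most $8(j+l)\log p$ for all models. On that event,
$$\sup_{v\in I}\frac{w_S(v)}{w_{S^\star}(v)}\le\big(Cp^{-1-A_4+16\eta}\big)^j\,p^{(C-c\eta M'^2)l}\,e^{(1-\eta)Z_1/2}.$$
The last factor has mean $\eta^{-j/2}$. For large $M'$ and $n$, the right side thus has mean at most $p^{-(1+A_4/2)j-2l}$. The sum of these bounds over $S\ne S^\star$ is at most
$$\sum_{j+l\ge1}p^{-A_4j/2-l}\to0 .$$
Hence $\mu(S=S^\star)\to1$ in probability.

Given $S=S^\star$, the law of $v$ under $\mu$ is $G_{n',x}$ conditioned on $I$, where $n'=n-|S^\star|$ and $x=\|(I_n-P_{S^\star})y\|^2\sim\sigma_0^2\chi_{n'}^2$. By Lemma 1(ii), $v/\sigma_0^2-1=O_P(n^{-1/2})$ under the joint law of $y$ and $v$.

Given also $v$, we have $\beta_{S^\star}\sim N(\hat\beta_{S^\star},v(X_{S^\star}^TX_{S^\star})^{-1})$. Its Kullback–Leibler divergence from the normal law in Theorem 6 is at most $Cs(v/\sigma_0^2-1)^2=O_P(s/n)$. Pinsker's inequality and convexity give the required convergence in total variation.

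Under the limiting normal law $r_\beta^2=O_P(s)=o_P(\epsilon_n)$. Hence $\mu(\beta\in\mathcal A_n)\to1$, which completes the proof. ∎

**Proof of Theorem 7.** Both posteriors concentrate on $\mathcal A_n$. On $\mathcal E$, (3) gives $|x_\beta-x_0|\le C\epsilon_n$ for $\beta\in\mathcal A_n$. By Lemma 1(ii), uniformly over this set,
$$\Big|\log\frac{L(\beta)}{L_0(\beta)}\Big|=\Big|\int_{x_0}^{x_\beta}\Big(F_n'(x)-\frac1{2\sigma_0^2}\Big)dx\Big|\le C\epsilon_n\Big(\Big|\frac{x_0}n-\sigma_0^2\Big|+\frac{\epsilon_n}n+\frac1{\sqrt n}\Big).$$
The right side tends to zero in probability when $\epsilon_n=o(\sqrt n)$, and the result follows. ∎

## 6 Final Remarks

When the variance is unknown, the posterior can explain a signal as noise. An inverse gamma prior charges only logarithmically for doing so, while a Laplace slab charges linearly for keeping the signal. A gamma prior makes the first charge linear as well, which is the balance found in the square-root Lasso [3]. The tails of the slab and of the variance prior therefore have to be chosen together.

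We have not settled the critical case $Q_n\to1$, and our results are uniform in $\sigma_0$ only over compact sets. It would also be of interest to find the corresponding index when the whole error distribution receives a prior, as in [5].
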